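# EQUIVARIANCE GROUPS OF ROBUST MULTIVARIATE LOCATION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $X=(x_1,\ldots,x_n)$ consist of $n$ observations in $\mathbb R^p$, and let $G$ be a group of nonsingular $p\times p$ matrices. A location estimator $T$ is *$G$-equivariant* if

$$T(gx_1+b,\ldots,gx_n+b)=gT(x_1,\ldots,x_n)+b\quad\text{for all } g\in G,\ b\in\mathbb R^p. \tag{1.1}$$

The same term is used for functionals defined on all probability distributions on $\mathbb R^p$. Except in Remark 3, **$G$ is assumed to contain the dilations $tI$, $t>0$**. It need not be closed, connected or algebraic.

Following Donoho and Huber (1983), let $\beta(m;T,X)$ be the supremum of the change in $T$ that can be caused by replacing $m$ points of $X$. The breakdown point $\varepsilon_n^*(T,X)$ is the smallest $m/n$ for which this is infinite. We also need a version that does not depend on the configuration of the good points. Put

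$$\bar\beta(m;T)=\sup\{\|T(X)\|:\ \|x_i\|\le1\text{ for at least }n-m\text{ indices}\},$$

and define the *uniform breakdown point* by

$$\bar\varepsilon_n(T)=\min\{m/n:\ \bar\beta(m;T)=\infty\}. \tag{1.2}$$

By scaling, $\bar\varepsilon_n(T)\le\varepsilon^*_n(T,X)$ for every $X$.

Rousseeuw (1985) put three choices of $G$ side by side. The coordinatewise median allows a separate change of unit in each variable, and the $L_1$ estimator allows rotations. Both have a breakdown point near 50%, and for odd $n$ both are continuous in the data. For the group of all nonsingular matrices he approached 50%, at samples in general position, with the minimum volume ellipsoid (MVE) and minimum covariance determinant (MCD) estimators. But he also noted, on the basis of Obenchain (1971) and Donoho (1982), that for $p\ge2$ the only continuous permutation invariant estimator with this much equivariance is the mean. Dudley (2006) discusses the consequence that no affine equivariant functional is weakly continuous at all distributions, a property closely tied to the qualitative robustness of Hampel (1971).

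These examples leave open how much equivariance a robust estimator can have, and at what price. It turns out that the two medians, and combinations of them, exhaust the possibilities.

Call $G$ a *block group* if there are a decomposition $\mathbb R^p=V_1\oplus\cdots\oplus V_d$ and Euclidean norms on the blocks $V_i$ such that every $g\in G$ maps each block onto a block by a similarity (a multiple of an isometry). Computing the $L_1$ estimator in each block separately is then $G$-equivariant. The case $d=1$ is the $L_1$ estimator itself, and $d=p$ is the coordinatewise median.

For every $G$ containing the dilations we prove the following.

(i) If $G$ is a block group, there are continuous $G$-equivariant estimators with breakdown point $[(n+1)/2]/n$. If not, every continuous $G$-equivariant estimator has breakdown point $1/n$ at every sample. Weakly continuous $G$-equivariant functionals exist exactly for block groups (Proposition 3.3).

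(ii) Without any continuity requirement, the highest uniform breakdown point is exactly $\lceil n/\kappa\rceil/n$, for an integer $\kappa=\kappa(G)$ between $2$ and $p+1$. The value $\kappa=2$ occurs exactly for block groups, so all other groups are limited to $1/3$ as $n\to\infty$ (Propositions 4.1 and 4.2).

(iii) For a block group, consider the normal model with independent spherical blocks and contamination $\varepsilon\le\varepsilon_0<1/2$. The smallest maximal bias of a weakly continuous $G$-equivariant functional is of order $\varepsilon\sqrt w$, with constants depending only on $\varepsilon_0$. Here $w$ is the width of an ordering that $G$ induces on the blocks (Proposition 5.1).

(iv) For $p\ge3$, a continuous estimator that resists one outlier and stays in the convex hull of the data can only be equivariant under a group of similarities (Proposition 6.1).

None of the negative results uses permutation invariance, except Remark 1.

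The role of groups in breakdown theory was brought out by Davies and Gather (2005), who derived upper bounds from the group structure. Draisma, Kuhnt and Zwiernik (2013) obtained such bounds for graphical models. Those papers bound the breakdown point for a given group, and I am not aware of an earlier classification of the groups themselves. The sources of individual arguments are indicated where they are used.

## 2. BLOCK EQUIVARIANCE

We first construct estimators for block groups, using a continuous substitute for the minimizer of a function.

Let $K$ be a closed convex set with interior points in a Euclidean space. Let $\rho\ge0$ be continuous on $K$, with bounded sublevel sets and at most one zero, and put $r(\rho)=\min\rho$. If $r(\rho)=0$, let $c(\rho)$ be the zero of $\rho$. Otherwise let $c(\rho)$ be the barycenter of the function $(2r(\rho)-\rho)_+$ on $K$. In both cases

$$c(\rho)\text{ lies in the convex hull of }\{\rho\le2r(\rho)\}. \tag{2.1}$$

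Suppose that $\rho_k\to\rho$ uniformly on compact sets, and that the sets $\{\rho_k\le2r(\rho_k)\}$ stay in a fixed compact set. Then $r(\rho_k)\to r(\rho)$ and $c(\rho_k)\to c(\rho)$. For $r(\rho)>0$ this follows from dominated convergence. For $r(\rho)=0$ the sets in (2.1) shrink to the zero of $\rho$.

For $0<\alpha<1/2$ and a random variable $\xi\ge0$, let $q(\xi)$ be the average of the quantiles of $\xi$ over the levels in $(1/2,1-\alpha)$. It is continuous under convergence in law, and $q(\xi)\le t$ whenever $P(\xi\le t)\ge1-\alpha$. Since two events of probability above $1/2$ intersect,

$$\xi+\xi'\ge t\text{ everywhere implies }q(\xi)+q(\xi')\ge t. \tag{2.2}$$

**Proposition 2.1** Let $G$ be a block group. For every $n$ there is a continuous, permutation invariant, $G$-equivariant estimator with $\bar\varepsilon_n\ge[(n+1)/2]/n$. There is also a weakly continuous $G$-equivariant functional.

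**Proof** Consider a single block. For a sample, with $h=[n/2]+1$, and for the law of a random vector $Y$, put respectively

$$\rho(z)=\max_{\|u\|=1}\big(h\text{-th smallest of the }|u^t(x_i-z)|\big),\qquad \rho(z)=\max_{\|u\|=1}q\big(|u^t(Y-z)|\big). \tag{2.3}$$

Both functions are 1-Lipschitz. Taking $u$ along $z-z'$ gives $\|z-z'\|\le\rho(z)+\rho(z')$. Hence $\rho$ has at most one zero, and $\{\rho\le2r(\rho)\}$ lies in the ball of radius $3\rho(0)$ around the origin. In particular

$$\|c(\rho)\|\le3\rho(0). \tag{2.4}$$

The value $\rho(z)$ depends continuously on the sample or the law, because $u$ ranges over a compact set. So $c(\rho)$ and $r(\rho)$ are continuous. Under a similarity, $c(\rho)$ transforms as a location and $r(\rho)$ as a scale. If $h$ points lie in the unit ball, then $\rho(0)\le1$. Applying $c$ in each block proves both claims, since $n-h+1=[(n+1)/2]$. □

We shall recognize block groups by the following criterion. Call $a\in G$ *hyperbolic* if it has no eigenvalue of modulus 1, and put $S(a)=\{v:a^kv\to0\}$. Then $\mathbb R^p=S(a)\oplus S(a^{-1})$. Let $\Pi_a$ be the projection on the first summand. For a subspace $V$, let $H(V)$ consist of the restrictions to $V$, with determinant $\pm1$, of the elements of $G$ that preserve $V$.

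**Lemma 2.2** (a) If $G$ permutes the summands of $\mathbb R^p=\bigoplus V_i$ and each $H(V_i)$ is bounded, then $G$ is a block group.

(b) Suppose that the projections $\Pi_a$ commute, and let $V_1,\ldots,V_d$ be their joint eigenspaces. Then $G$ permutes the $V_i$, each $V_i$ is an intersection of spaces $S(a)$, and all eigenvalues of elements of $H(V_i)$ have modulus 1.

**Proof** (a) The closure of $H(V_i)$ is a compact group, so it preserves a Euclidean norm. Since $G$ contains the dilations, the stabilizer of $V_i$ acts by similarities for this norm. Choose such a norm on one block in each orbit, and carry it to each other block of the orbit by one element of $G$. Every $g\in G$ then acts between blocks by similarities.

(b) The first claim follows from $g\Pi_ag^{-1}=\Pi_{gag^{-1}}$. The second holds because $V_i$ lies in $S(a)$ or in $S(a^{-1})$ for each hyperbolic $a$, and is the intersection of these spaces. If some $g$ preserving $V_i$ had eigenvalues of two different moduli there, a multiple $a=tg$ would be hyperbolic with $V_i$ in neither $S(a)$ nor $S(a^{-1})$. □

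## 3. CONTINUOUS ESTIMATORS

The argument passes to subspaces and quotients. We therefore consider a finite-dimensional space $W$ and a continuous map $T:W^n\to W$ with $T(tX)=tT(X)$ for $t>0$. Note that $T(0)=0$. Robustness will enter only through the identities

$$T(y,\ldots,y)=y,\qquad T(0,\ldots,0,y,0,\ldots,0)=0, \tag{3.1}$$

where the single $y$ may be in any position. Under (3.1) there is no nonzero linear form $\ell$ for which $\ell\circ T$ is additive, since $(y,\ldots,y)$ is a sum of $n$ samples of the second kind.

Say that two samples *agree* on a space $U$ of linear forms if $\ell(x_i)=\ell(y_i)$ for all $\ell\in U$ and all $i$. Call $U$ *autonomous* if $\ell T(X)=\ell T(Y)$ for all $\ell\in U$ whenever $X$ and $Y$ agree on $U$. We use three simple facts.

- Sums and intersections of autonomous spaces are autonomous. For intersections, note that if $X,Y$ agree on $U\cap U'$, then some sample agrees with $X$ on $U$ and with $Y$ on $U'$.
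- If a linear map $A$, singular or not, commutes with $T$, then the space of forms $\ell\circ A$ is autonomous. Limits of maps commuting with $T$ also commute with $T$.
- If $U$ is autonomous and $N$ is its common kernel, then $T$ maps $N^n$ into $N$ and induces a map $\bar T$ on $(W/N)^n$. Both maps inherit continuity, homogeneity and, if it holds, (3.1).

Below, "minimal" means minimal among the nonzero autonomous spaces. Part (a) of the next lemma is a linear counterpart of the theorem that near-unanimity operations have distributive congruence lattices (Mitschke 1978).

**Lemma 3.1** (a) If the minimal autonomous spaces are not linearly independent, then $\ell\circ T$ is additive for some $\ell\ne0$.

(b) If $U$ is minimal, with common kernel $N$, then the linear maps of $W/N$ that commute with $\bar T$ and have determinant $\pm1$ form a bounded group.

**Proof** (a) Take a dependent family $U_0,\ldots,U_k$ of distinct minimal spaces whose proper subfamilies are independent. Then $k\ge2$. Put $U'=U_1$ and $U''=U_2+\cdots+U_k$. The space $U_0\cap(U'+U'')$ is nonzero and autonomous, so $U_0\subset U'+U''$. Moreover $U_0\cap U'=U_0\cap U''=0$. Write a nonzero $\ell\in U_0$ as $\ell'+\ell''$, with $\ell'\in U'$ and $\ell''\in U''$.

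Given $X$ and $Y$, choose $\tilde X$ agreeing with $X$ on $U_0$ and with $0$ on $U''$. Choose $\tilde Y$ agreeing with $Y$ on $U_0$ and with $0$ on $U'$. Then $\ell T(X)=\ell'T(\tilde X)$ and $\ell T(Y)=\ell''T(\tilde Y)$. Therefore

$$\ell T(X+Y)=\ell T(\tilde X+\tilde Y)=\ell'T(\tilde X)+\ell''T(\tilde Y)=\ell T(X)+\ell T(Y).$$

(b) Otherwise some sequence $g_k/\|g_k\|$ tends to a singular map $A\neq0$ commuting with $\bar T$. The forms $\ell\circ A$ then make up a nonzero autonomous space strictly inside $U$. □

**Lemma 3.2** Assume (3.1), and let $\Gamma$ be a group of linear maps commuting with $T$.

(a) If all eigenvalues of elements of $\Gamma$ have modulus 1, then $\Gamma$ is bounded.

(b) In any case, $\Gamma$ has a subgroup of finite index whose commutator subgroup is bounded.

**Proof** By Lemma 3.1(a) there are finitely many minimal autonomous spaces, and $\Gamma$ permutes them. So a subgroup of finite index preserves one of them, and hence its common kernel $N_1$. Repeat this inside $N_1$, and so on. We obtain a subgroup $\Gamma_0$ of finite index and a $\Gamma_0$-invariant chain

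$$W=N_0\supset N_1\supset\cdots\supset N_s=0.$$

Here $T$ maps $N_j^n$ into $N_j$ and induces a map on $N_j/N_{j+1}$. By Lemma 3.1(b), $\Gamma_0$ acts on each of these quotients by scalar multiples of elements of a bounded group.

(a) Under the hypothesis, $\Gamma_0$ is bounded on each quotient. Suppose that it is bounded on $N=N_{j+1}$ but not on $N_j$. Write $N_j=N\oplus M$ and identify $M$ with $N_j/N$. There are elements of $\Gamma_0$ acting on $N_j$ as

$$g_k=\begin{pmatrix}A_k&B_k\\0&D_k\end{pmatrix},\qquad t_k=\|B_k\|\to\infty,$$

with $A_k$, $A_k^{-1}$ and $D_k$ bounded. We may assume that $A_k\to A$, which is invertible, and that $B_k/t_k\to B\ne0$.

Take $X\in N^n$ and $Y\in M^n$, and put $Z_k=(X,Y/t_k)$. The first component of $T(Z_k)$ tends to $T(X)$, and the second is exactly $\bar T(Y)/t_k$. Letting $k\to\infty$ in $T(g_kZ_k)=g_kT(Z_k)$ gives

$$T(AX+BY)=AT(X)+B\bar T(Y).$$

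As $A$ is invertible and commutes with $T$ on $N$, this says that

$$T(X+BY)=T(X)+B\bar T(Y)\quad\text{for all }X\in N^n,\ Y\in M^n. \tag{3.2}$$

Start from $X=0$ and apply (3.2) $n$ times, each time with a sample $Y$ having a single entry $y$ in a new position. By (3.1) we get $By=T(By,\ldots,By)=0$ for all $y$, a contradiction. So $\Gamma_0$ is bounded on $W$ by induction, and hence so is $\Gamma$.

(b) The commutator subgroup of $\Gamma_0$ has determinant 1 on each quotient, so it is bounded on each quotient. Its eigenvalues therefore have modulus 1, and (a) applies. □

**Proposition 3.3** For a group $G$ containing the dilations, the following are equivalent.

(a) $G$ is a block group.

(b) For some $n$, some continuous $G$-equivariant estimator has $\varepsilon_n^*(T,X)>1/n$ at some sample $X$.

(c) For every $n$, some continuous $G$-equivariant estimator has $\bar\varepsilon_n(T)\ge[(n+1)/2]/n$.

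(d) There is a $G$-equivariant functional that is weakly continuous at all distributions.

**Proof** Proposition 2.1 shows that (a) implies (c) and (d). Taking $n=3$ shows that (c) implies (b).

Assume (d), and let $\delta_0$ be the point mass at the origin. By continuity at $\delta_0$, the values $T((1-1/n)\delta_0+Q/n)$ are bounded over all distributions $Q$ once $n$ is large enough. Applying $T$ to empirical distributions then gives (b), at the sample $X=0$.

Assume (b). The first identity of (3.1) follows from equivariance. For the second, let $t\to0$ in

$$T(tx_1,\ldots,y,\ldots,tx_n)=t\,T(x_1,\ldots,y/t,\ldots,x_n).$$

The last factor is bounded, because $\beta(1;T,X)<\infty$.

Let $G_0$ be the subgroup of finite index given by Lemma 3.2(b), and let $a,g\in G_0$ with $a$ hyperbolic. The matrices $a^kga^{-k}g^{-1}$, $k\in\mathbb Z$, are bounded. Since $a^kgv=(a^kga^{-k})a^kv$, the matrix $g$ preserves $S(a)$, and likewise $S(a^{-1})$. So $g$ commutes with $\Pi_a$. If $g$ is also hyperbolic, then $\Pi_a$ preserves $S(g)$ and $S(g^{-1})$, so it commutes with $\Pi_g$. Every hyperbolic element of $G$ has a positive power in $G_0$, with the same projection. Hence all the projections commute.

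Let $V_i$ be as in Lemma 2.2(b). If all $x_j$ lie in $S(a)$, then $a^kT(X)=T(a^kX)\to0$, so $T(X)\in S(a)$. Thus $T$ maps $V_i^n$ into $V_i$. Lemma 3.2(a), applied in $V_i$, shows that $H(V_i)$ is bounded, and Lemma 2.2(a) gives (a). □

In a block group, some power of each element acts on every block by a similarity, so each element is diagonalizable over $\mathbb C$. A single shear, such as $(x,y)\mapsto(x+y,y)$, is therefore enough to make continuity and resistance to one outlier incompatible.

**Remark 1** Suppose that $G$ is irreducible and not a block group. Then the mean is the only continuous, permutation invariant, $G$-equivariant estimator.

Indeed, the sum of the minimal autonomous spaces is $G$-invariant, so it is the whole dual space. If they were independent, the dual decomposition of $\mathbb R^p$ would make $G$ a block group, by Lemmas 3.1(b) and 2.2(a). So some $\ell\circ T$ with $\ell\ne0$ is additive, hence linear. Permutation invariance and translation equivariance force $\ell T(X)=\ell(\bar x)$. The forms with this property make up a nonzero $G$-invariant space, so $T=\bar x$.

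This extends Obenchain's theorem to much smaller groups, for instance the one generated by the dilations and $SL(p,\mathbb Z)$, $p\ge2$.

**Remark 2** Nonlinear symmetries add nothing beyond those of the medians. Let $T$ be as in (b), and let $G$ be the group of all nonsingular matrices commuting with $T$. Let $\phi$ be a $C^1$ diffeomorphism of $\mathbb R^p$ commuting with $T$.

The maps $v\mapsto(\phi(x+tv)-\phi(x))/t$ commute with $T$, so each derivative $\phi'(x)$ belongs to the block group $G$. By continuity, the permutation of the blocks does not depend on $x$. Hence $\phi$ is a product of conformal diffeomorphisms between blocks. These are monotone maps in dimension 1. In higher dimensions they are similarities, by complex analysis in dimension 2 and by Liouville's theorem for $C^1$ maps (Hartman 1958) beyond that. So for odd sample sizes, one blockwise $L_1$ estimator has every $C^1$ symmetry of $T$.

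**Remark 3** The dilations cannot be left out. For $n\ge 2p+2$, let $S$ run over the subsets of $h=[n/2]+1$ observations, with means $\bar x_S$ and covariance matrices $C_S$. Consider the following smoothed form of the MCD:

$$T(X)=\frac{\sum_Sw_S\,\bar x_S}{\sum_Sw_S},\qquad w_S=\frac1{1+\det C_S}.$$

It is smooth everywhere, and equivariant under all volume preserving affine maps.

Replace at most $[n/2]-p$ points of a sample in general position. Every $S$ still contains $p+1$ original points. So the eigenvalues of $C_S$ are bounded away from zero, and the largest is at least $\|\bar x_S-x_j\|^2/h$ for an original point $x_j$. Thus all $w_S\bar x_S$ are bounded, whereas an uncontaminated $S$ keeps the denominator away from zero. The breakdown point is therefore at least $([n/2]-p+1)/n$.

## 4. UNIFORM BREAKDOWN

We now drop continuity. A *$G$-ellipsoid* is a set $E=\{x:\|g(x-z)\|\le1\}$ with $g\in G$. We write $\lambda E$ for its dilate about the center $z$, which is again a $G$-ellipsoid.

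Let $\kappa=\kappa(G)$ be the smallest integer $k$ for which some $\lambda<\infty$ has the following property: if any $k$ members of a finite family of $G$-ellipsoids have a common point, then the $\lambda$-dilates of all members have a common point. Repetitions are allowed. Clearly $\kappa\ge2$. By Helly's theorem, a finite family of convex sets in $\mathbb R^p$ has a common point if any $p+1$ of them do, so $\kappa\le p+1$.

**Proposition 4.1** For every $n$, the largest uniform breakdown point of a $G$-equivariant estimator is

$$\lceil n/\kappa\rceil/n .$$

It is attained by a permutation invariant estimator.

**Proof** Let $\kappa m<n$. Consider all $G$-ellipsoids with at least $n-m$ observations in their interior. Any $\kappa$ of them share an observation. By compactness, their $\lambda$-dilates have a nonempty intersection, which is compact and convex. Let $T(X)$ be its centroid, taken within its affine hull. This estimator is $G$-equivariant and permutation invariant. Using the ball of radius 2 gives $\bar\beta(m;T)\le2\lambda$.

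Conversely, suppose that $\bar\beta(m;T)\le\lambda_0<\infty$ for some $G$-equivariant $T$ and $m\ge1$. Then $m<n$. By equivariance, $T(X)\in\lambda_0E$ whenever a $G$-ellipsoid $E$ contains $n-m$ observations. Split the indices into $k=\lceil n/m\rceil$ groups of size at most $m$.

Let $j\ge k-1$, and consider a family in which any $j$ members intersect. Given members $E_1,\ldots,E_{j+1}$, choose for each $i\le k$ a point $y_i$ lying in all of them except possibly $E_i$. Place the $i$-th group of observations at $y_i$. Each $E_l$ misses at most one group, so $T(X)$ lies in every $\lambda_0E_l$. Thus any $j+1$ members of the dilated family intersect.

Starting from $j=k-1$, at most $p$ repetitions reach $j\ge p+1$, where Helly's theorem applies. Hence $\kappa\le k-1<n/m$. So $\bar\beta(m;T)$ can be finite exactly when $\kappa m<n$. □

The passage from an operation that ignores one argument to an intersection property follows the pattern of Baker and Pixley (1975). Taking $m=1$ and rescaling, we see that for $n>\kappa$ there are $T$ and $\lambda$ with

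$$\|g(T(X)-x_i)\|\le\lambda\max_{j\ne l}\|g(x_j-x_i)\|\quad\text{for all }g\in G\text{ and }i\neq l. \tag{4.1}$$

**Proposition 4.2** $\kappa(G)=2$ if and only if $G$ is a block group.

**Proof** For a block group, Propositions 2.1 and 4.1 with $n=3$ give $\kappa=2$.

Conversely, let $\kappa=2$ and apply (4.1) to the sample $(0,v,w)$. For all $v$ and $w$ we obtain a vector $u$ such that, for every $g\in G$,

$$\|gu\|\le\lambda\|gv\|,\qquad\|gu\|\le\lambda\|gw\|,\qquad\|g(v-u)\|\le\lambda\|g(v-w)\|. \tag{4.2}$$

Let $a,b\in G$ be hyperbolic, let $v\in S(b)$, and take $w=\Pi_av$. By (4.2), $u\in S(b)\cap S(a)$ and $v-u\in S(a^{-1})$. Hence $\Pi_av=u\in S(b)$. The same argument applies to $b^{-1}$, so $\Pi_a$ commutes with $\Pi_b$. Let $V$ be one of the spaces of Lemma 2.2(b). It remains to show that $H=H(V)$ is bounded.

Let $N\subset V$ be the subspace of vectors with bounded $H$-orbit. It is invariant, and $H$ is bounded on it. Suppose that $N\ne V$, and take a minimal invariant subspace $N'\subset V$ strictly containing $N$.

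The action of $H$ on $N'/N$ is irreducible with bounded traces, and Burnside's argument shows that it is bounded. Indeed, the linear span of these maps is a simple algebra. The radical of the form $\operatorname{tr}(AB)$ is an ideal not containing the identity, so it is zero. An element is therefore bounded in terms of its traces against a basis chosen from the group.

Take $v\in N'\setminus N$ and $g_k\in H$ with $\|g_kv\|\to\infty$. Choose bounded vectors $z_k\in N'$ with $z_k-g_kv\in N$. Put $w_k=g_k^{-1}z_k$, so that $v-w_k\in N$, and let $u_k$ satisfy (4.2) for $v$ and $w_k$.

The first inequality shows that the $u_k$ are bounded, and that they lie in $V$ since $V$ is an intersection of spaces $S(a)$. The second shows that $g_ku_k$ is bounded. The third shows that $v-u_k\in N$, so that $g_k(v-u_k)$ is bounded. Adding, $g_kv$ is bounded, a contradiction. □

**Remark 4** The number $\kappa$ can only grow with $G$, and one matrix already forces the largest value. Identify $\mathbb R^p$ with the polynomials $f$ of degree below $p$, with coordinates $f(0),f'(0),\ldots,f^{(p-1)}(0)$. Let $G$ contain the shift $f\mapsto f(\cdot+1)$, which is a single Jordan block.

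Suppose that $\kappa\le p$. For a large integer $R$, prescribe the values $1,0,\ldots,0$ at the nodes $0,R,\ldots,pR$. Let $x_i$ interpolate them at all nodes except the $i$-th. The derivatives of these polynomials at the nodes are $O(1/R)$. By (4.1) with $n=p+1$, the polynomial $T(X)$ takes all $p+1$ prescribed values up to $O(1/R)$. This is impossible, since its $p$-th difference vanishes. Hence $\kappa=p+1$.

In particular, the MVE, the MCD and all other affine equivariant estimators have $\bar\varepsilon_n\le\lceil n/(p+1)\rceil/n$. For the full affine group, $1/(p+1)$ is the familiar guarantee for Tukey's median (Donoho and Gasko 1992), and distribution-free barriers were studied by Chen and Cherapanamjeri (2023).

Every value $2\le k\le p+1$ occurs, for the group of matrices $\operatorname{diag}(A,tI)$ with $A$ nonsingular of order $k-1$. Estimating the two parts separately gives $\kappa\le k$. Restricting an estimator to samples in the first part, and keeping its first component, gives $\kappa\ge k$. I do not have a closed formula for $\kappa$ covering all groups.

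## 5. MAXIMAL BIAS

By Proposition 3.3, weakly continuous functionals exist only for block groups. We now determine how accurate they can be. Let $G$ be a block group, and choose coordinates in which the blocks are orthogonal and carry the usual norm. With $P_0=N(0,I)$, the maximal bias of a functional is

$$b(\varepsilon;T)=\sup_Q\|T((1-\varepsilon)P_0+\varepsilon Q)\|.$$

Let $G_0$ be the subgroup, of finite index, that preserves every block. An element $g\in G_0$ multiplies lengths in $V_j$ by a factor $e^{s_j(g)}$. Let $L\subset\mathbb R^d$ be the linear span of the vectors $s(g)$. Write

$$j\preceq i\quad\text{if every }s\in L\text{ with }s_i=\max_ks_k\text{ also has }s_j=\max_ks_k. \tag{5.1}$$

This is a preorder. Let $w$ be the largest number of pairwise incomparable blocks, and put $J(i)=\{j:j\preceq i\}$.

Regard the coordinates $s_j$ as linear forms on $L$. Then $J(i)$ indexes those that lie on the smallest face of their convex hull containing $s_i$. This face is exposed, and has $s_i$ in its relative interior. So some $s\in L$ has its maximal coordinates exactly in $J(i)$, and there are weights $\gamma_{ij}>0$ with

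$$s_i=\sum_{j\in J(i)}\gamma_{ij}s_j\quad\text{on }L. \tag{5.2}$$

**Proposition 5.1** Let $G$ be a block group and $0<\varepsilon_0<1/2$.

(a) Every weakly continuous $G$-equivariant functional satisfies, for $0<\varepsilon<1/2$,

$$b(\varepsilon;T)\ge\sqrt w\;\Phi^{-1}\!\Big(\frac1{2(1-\varepsilon)}\Big)\ge\varepsilon\sqrt w,$$

where $\Phi$ is the standard normal distribution function.

(b) There is such a functional with $b(\varepsilon;T)\le C\varepsilon\sqrt w$ for all $\varepsilon\le\varepsilon_0$. The constant $C$ depends only on $\varepsilon_0$.

**Proof** (a) Fix $i$, and take $s\in L$ with its maximal coordinates exactly in $J(i)$. The additive group $s(G_0)$ contains a lattice of $L$, so there are $g_k\in G_0$ with $s(g_k)-ks$ bounded. Along a subsequence, $e^{-ks_i}g_k$ tends to a matrix that is invertible on each block in $J(i)$ and zero on the others. By weak continuity this matrix commutes with $T$. So the $V_i$-component of $T(P)$ depends only on the marginal of $P$ on the blocks in $J(i)$.

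We combine this with the two-point argument of Huber (1964). Put $t=\Phi^{-1}(1/(2(1-\varepsilon)))$. The function $(1-\varepsilon)\max(\Phi'(x),\Phi'(x-2t))$ is the density of a law $M_+$. Let $M_-$ be its translate by $-2t$. Both are of the form $(1-\varepsilon)\Phi+\varepsilon Q_\pm$.

Take a set $I$ of $w$ incomparable blocks, and one coordinate in each of them. Let $Q$ have independent coordinates, with law $Q_+$ or $Q_-$ in each chosen coordinate and $\Phi$ elsewhere. Since $J(i)\cap I=\{i\}$ for $i\in I$, the marginal of $(1-\varepsilon)P_0+\varepsilon Q$ on $J(i)$ is the product of $M_\pm$ and a standard normal law.

The chosen coordinate of $T$ in block $i$ therefore depends only on the sign used there. By translation equivariance its two values differ by $2t$, so one of them is at least $t$ in absolute value. Choosing these signs gives $\|T\|\ge t\sqrt w$. Finally, $t/\sqrt{2\pi}\ge\Phi(t)-1/2\ge\varepsilon/2$.

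(b) Fix $\varepsilon_0<\alpha_1<\alpha<1/2$, and use this $\alpha$ in $q$. The constants $C_1,C_2,C_3$ below depend only on these numbers.

*Preliminary estimates.* Let $c_j(P)$ and $r_j(P)$ be the location and scale obtained from (2.3) in block $j$. Suppose that

$$P=(1-\varepsilon)P'+\varepsilon Q,\qquad0<\varepsilon\le\varepsilon_0, \tag{5.3}$$

where $P'$ is centered normal with independent blocks of covariance $\sigma_j^2I$. In any direction of $V_j$, an interval of radius $C_1\sigma_j$ around zero has $P$-probability at least $1-\alpha$. Also, any interval of $P$-probability $1/2$ has $P'$-probability at least $1/2-\varepsilon_0$. With (2.4), and $C_1$ large enough, this gives

$$\sigma_j/C_1\le r_j\le C_1\sigma_j,\qquad\|c_j\|\le3C_1\sigma_j. \tag{5.4}$$

*Construction.* By the theorem of Dilworth (1950), the blocks can be partitioned into $w$ chains for $\preceq$. List each chain in increasing order, breaking ties arbitrarily. For a constant $\Lambda$ to be chosen later, and for any $P$, put

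$$a_i=\min\Big(r_i,\ \Lambda\prod_{j\in J(i)}r_j^{\gamma_{ij}}\Big).$$

If $a_i=0$, set $T_i(P)=c_i$. Otherwise $r_j>0$ for all $j\in J(i)$. Let $Y$ have law $P$, with components $Y_j\in V_j$. For $j=i$ and for the blocks preceding $i$ in its chain, put

$$Z_j=(Y_j-c_j)/r_j+E_j,$$

where the $E_j$ are standard normal, independent of each other and of $Y$. Let $R_i$ be the conditional density of $Z_i$ given the preceding $Z_j$. It is a random density.

Write $\varphi_{\theta,\sigma}$ for the density of $N(\theta,\sigma^2I)$ on $V_i$. On the set $K_i=\{\|\theta\|\le3C_1^2,\ 1\le\sigma\le1+C_1\}$, define

$$\rho_i(\theta,\sigma)=q\big(\|R_i-\varphi_{\theta,\sigma}\|_1\big).$$

By (2.2),

$$\|\varphi_{\theta,\sigma}-\varphi_{\theta',\sigma'}\|_1\le\rho_i(\theta,\sigma)+\rho_i(\theta',\sigma'), \tag{5.5}$$

so $\rho_i$ has at most one zero. Let $\theta_i$ be the $\theta$-component of $c(\rho_i)$. Put $T_i(P)=c_i+a_i\theta_i$, and $T=\sum_iT_i$.

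*Equivariance and continuity.* Under $g\in G_0$, the quantity $a_i$ is multiplied by $e^{s_i(g)}$, because of (5.2). The law of the $Z_j$ is only transformed by blockwise isometries. Hence $T$ is $G_0$-equivariant.

Let $P_k\to P$ weakly. If $a_i(P)=0$, then $T_i(P_k)\to T_i(P)$, because $a_i$ is continuous and $\theta_i$ is bounded. If $a_i(P)>0$, the joint densities of the $Z_j$ are positive and converge pointwise, thanks to the added normal noise. By Scheffé's lemma, the conditional densities and the density of the conditioning variables converge in $L^1$. So $\|R_i-\varphi_{\theta,\sigma}\|_1$ converges in law, and $\rho_i$ converges pointwise. The $\rho_i$ are equicontinuous on $K_i$, so the convergence is uniform. Thus $T$ is weakly continuous.

*Bias.* Choose representatives $g$ of the cosets $G_0g$. Each image $gP_0$ is a law $P'$ as in (5.3). As there are finitely many of them, (5.4) lets us fix $\Lambda$ so that $a_i=r_i$ for all $i$ and all the corresponding $P$.

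Fix such a $P$ and one chain, and number its blocks $k=1,2,\ldots$. Given that $Y$ was drawn from $P'$, the $Z_k$ are independent with densities $\varphi_k=\varphi_{\theta_k^0,\sigma_k^0}$, where

$$\theta_k^0=-c_k/r_k,\qquad\sigma_k^0=(1+\sigma_k^2/r_k^2)^{1/2}.$$

By (5.4), these parameters lie in $K_k$.

Let $\eta_k$ be the conditional probability that $Y$ was drawn from $Q$, given $Z_1,\ldots,Z_k$. This is a martingale with $\eta_0=\varepsilon$. Bayes' formula gives $(1-\eta_k)R_k(Z_k)=(1-\eta_{k-1})\varphi_k(Z_k)$. Therefore

$$\tau_k:=E\big(|\eta_k-\eta_{k-1}|\ \big|\ Z_1,\ldots,Z_{k-1}\big)=(1-\eta_{k-1})\|R_k-\varphi_k\|_1. \tag{5.6}$$

Put $\nu=\varepsilon/\alpha_1<1$ and $\Psi(x)=x/(x+\nu)$. Then

$$\Psi(x)+\Psi'(x)(y-x)-\Psi(y)=\frac{\nu(y-x)^2}{(x+\nu)^2(y+\nu)}.$$

Take $x=\eta_{k-1}$ and $y=\eta_k$. The martingale property and the conditional Cauchy-Schwarz inequality give

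$$E\Psi(\eta_{k-1})-E\Psi(\eta_k)\ge E\frac{\nu\,\tau_k^2}{(\eta_{k-1}+\nu)^3}\ge\frac{v_k^2}{8\nu^2},\qquad v_k^2:=E\big(\tau_k^2;\ \eta_{k-1}\le\nu\big).$$

Summing over the chain, and using $\Psi(\varepsilon)\le\varepsilon/\nu$, we find

$$\sum_kv_k^2\le8\varepsilon^2/\alpha_1. \tag{5.7}$$

By Markov's inequality, $\eta_{k-1}>\nu$ has probability at most $\alpha_1$. The event that $\eta_{k-1}\le\nu$ and $\tau_k>v_k/\sqrt{\alpha-\alpha_1}$ has probability at most $\alpha-\alpha_1$. By (5.6), $\|R_k-\varphi_k\|_1\le C_2v_k$ with probability at least $1-\alpha$. Hence $\rho_k(\theta^0_k,\sigma^0_k)\le C_2v_k$.

By (5.5), every $(\theta,\sigma)$ with $\rho_k(\theta,\sigma)\le2\min\rho_k$ satisfies $\|\varphi_{\theta,\sigma}-\varphi_k\|_1\le3C_2v_k$. A halfspace through $\theta$ shows that this distance is at least

$$2\Phi\big(\|\theta-\theta_k^0\|/\sigma_k^0\big)-1 .$$

On $K_k$ the last expression is at least $\|\theta-\theta_k^0\|/C_3$. From (2.1) and (5.4) we conclude that

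$$\|T_k(P)\|=r_k\|\theta_k-\theta_k^0\|\le3C_1C_2C_3\,\sigma_kv_k.$$

Using (5.7) in each of the $w$ chains gives

$$\sum_j\|T_j(P)\|^2/\sigma_j^2\le C^2w\varepsilon^2. \tag{5.8}$$

Finally, average the functionals $P\mapsto g^{-1}T(gP)$ over the coset representatives. The average is $G$-equivariant and weakly continuous. For $P=(1-\varepsilon)P_0+\varepsilon Q$, the squared norm of each term is the left side of (5.8) at $gP$. □

Estimation along one chain is a population version of the online robust mean estimation problem of Kane, Diakonikolas, Xiao and Liu (2024). They obtained errors free of the number of steps for product distributions such as the normal, and credit for that phenomenon belongs to them.

**Remark 5** For similarities $w=1$, and for the diagonal group $w=p$. Thus no weakly continuous functional that is equivariant under separate changes of unit improves on the order $\varepsilon\sqrt p$ of the coordinatewise median. In contrast, Tukey's median has bias of order $\varepsilon$ for small $\varepsilon$ (see Chen, Gao and Ren 2018). Continuity at degenerate distributions therefore has a price at the normal model itself.

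The width may be much smaller than the number of blocks. Suppose that $p\ge2$ and the variables are different powers of one physical unit, so that $G$ consists of the matrices $t\operatorname{diag}(u,u^2,\ldots,u^p)$ with $t,u>0$. There are $p$ blocks, but $w=2$, and a bias of order $\varepsilon$ is attainable in every dimension.

## 6. THE CONVEX HULL

Rousseeuw (1985) observed that the coordinatewise median stays in the convex hull of the data for $p\le2$, but not for $p\ge3$. The planar case is the only exception of its kind.

**Proposition 6.1** Consider continuous $G$-equivariant estimators that always lie in the convex hull of the sample and have $\varepsilon_n^*>1/n$ at some sample.

(a) For $p\le2$, such an estimator exists for some $n$ if and only if $G$ is a block group.

(b) For $p\ge3$, it exists for some $n$ if and only if $G$ consists of similarities for some Euclidean norm.

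In these cases $\bar\varepsilon_n=[(n+1)/2]/n$ can be attained for every $n$.

**Proof** For a group of similarities, replace the estimator of Proposition 2.1 by the nearest point of the convex hull. This preserves continuity and equivariance. The estimate moves by at most its distance to any good observation, so the uniform breakdown point is retained. For two blocks in the plane, use the coordinatewise median in an adapted basis. The breakdown point is maximal by Proposition 4.1.

Conversely, $G$ must be a block group by Proposition 3.3, and $T$ satisfies (3.1). Let $p\ge3$, and let $G_0$ be as in Section 5. If each element of $G_0$ has the same scale factor on all blocks, then $H(\mathbb R^p)$ is bounded and $G$ consists of similarities.

Otherwise some $a\in G_0$ has unequal factors. Let $U_1$ and $U_2$ be the spaces of linear forms in the coordinates of the blocks with the largest and the smallest factor. Limits of $a^k/\|a^k\|$ and $a^{-k}/\|a^{-k}\|$ show that both are autonomous. Fix nonzero $\ell_1\in U_1$ and $\ell_2\in U_2$, and write $\ell(X)$ for the vector $(\ell(x_i))_i$.

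Suppose that $\ell_1(X)=\ell_2(Y)$. A sample agreeing with $X$ on $U_1$ and with $Y$ on $U_2$ lies in the hyperplane $\ell_1=\ell_2$, and so does its estimate. Hence $\ell_1T(X)=\ell_2T(Y)$. It follows that there is one function $f$ on $\mathbb R^n$ with

$$\ell_jT(X)=f(\ell_j(X)),\qquad j=1,2.$$

Complete $\ell_1,\ell_2$ to a coordinate system $\ell_1,\ldots,\ell_p$. For $\xi,\zeta\in\mathbb R^n$ and $t>0$, consider the sample with coordinates $(t\xi,t\zeta,\xi+\zeta,0,\ldots,0)$. It lies in the hyperplane $\ell_1+\ell_2=t\ell_3$, so the third coordinate of its estimate is $f(\xi)+f(\zeta)$.

Letting $t\to0$ shows that $f(\xi)+f(\zeta)$ depends only on $\xi+\zeta$. Since $f(0)=0$, the function $f$ is additive. So $\ell_1\circ T$ is additive, which contradicts (3.1). □
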